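# One-Bit Spectral Compressed Sensing without Dither or Random Mixing: Lower Bounds and Near-Optimal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-bit converter is a cheap way to digitize a wideband signal, but it creates harmonics and intermodulation products that can be far stronger than the weak tones of interest. Existing guarantees avoid them by placing a random mixing matrix or a dither before the quantizer. We show that neither is needed for generic frequencies. We observe only the quadrants of $m$ random time samples, out of $n$, of a sum of $K$ off-grid sinusoids in Gaussian noise of relative level $\sigma\ge 0$. The amplitudes and phases are arbitrary, except that no tone carries almost all of the power. The frequencies are random, or randomly perturbed, and $n$ is polynomially larger than $m$. We give a polynomial-time algorithm that knows neither $K$ nor $\sigma$ and attains the error $K/m+\sqrt{\sigma K/m}$ up to logarithmic factors. With high probability it reports no spurious line, and without noise it finds every tone above an amplitude of about $\sqrt K/m$. A lower bound shows that the error rate is optimal up to logarithmic factors, even if the frequencies are known.

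## I. Introduction

Wideband receivers trade bit depth for speed. In the extreme case, two comparators record the signs of the in-phase and quadrature components. The basic question is how well a sparse spectrum can be estimated from a small number of such signs.

Fu and Chi [1] answered this question when the signal is multiplied by a dense Gaussian matrix before it is quantized. They computed Cramér–Rao bounds, and showed that atomic norm soft thresholding recovers $K$ separated tones with error $O(\sqrt{K\log n/m})$ at constant signal-to-noise ratio. The Gaussian matrix is essential to their argument, because it makes the back-projected signs an unbiased estimate of the signal, up to scale. It also requires analog hardware that mixes the signal at the Nyquist rate.

When time samples are quantized directly, the distortion does not average out. It concentrates in spurious lines, or *spurs*, at integer combinations of the true frequencies. Two equal tones already produce spurs one third as high as themselves, so thresholding cannot separate spurs from weak tones. Moreover, the integer combinations of generic frequencies are dense, and the joint phase of $K$ tones needs time exponential in $K$ to fill its torus. This paper shows that direct sampling is nevertheless as good as Gaussian mixing, up to logarithmic factors, over a window of polynomial length.

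### A. Our Contributions

We first show that every estimator has error at least $K/m+\sqrt{\sigma K/m}$, up to a logarithm (Theorem 1). Our main result (Theorem 2) is a polynomial-time algorithm that attains this rate, up to logarithms, from undithered signs of time samples. It needs no grid and no bound on the dynamic range. Three ideas drive the result.

1. Every spur is weaker, by a definite margin, than each of the tones that generate it.
2. All significant spurs belong to an explicit list of integer combinations. Its size is polynomial in $m$ and does not depend on $K$. Together with the first fact, this lets us sieve out the spurs in decreasing order of height.
3. The quantized version of the current estimate serves as a control variate. The noise floor of the spectrum then falls as the estimate improves, which leads from the rate $m^{-1/2}$ to $m^{-1}$.

The polynomial that relates $n$ to $m$ has a very large degree, which we have not optimized. The theorem is therefore a scaling law and not a design rule.

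### B. Related Work

The closest result is [1]. For Gaussian matrices and sparsity in a finite basis, the noiseless rate $K/m$ was identified in [2] and attained efficiently in [3], [4]. The noisy rate was attained in [5]. All of these bounds hold up to logarithms. Other guarantees cover Gaussian circulant matrices [6], sub-Gaussian matrices up to an error floor [7], and partial Fourier matrices with dither [8], [9]. The rate in [8], [9] is $\sqrt{K/m}$, and the experiments in [9] show the weaker of two radar targets being lost when the dither is removed. The undithered partial Fourier case was posed as an open problem in [10], even with exact phases in place of quadrants. Without quantization, our sampling model is essentially that of [11].

Direct one-bit sampling of a single tone is analyzed in [12]. Bessel expansions for hard limiters, and the image that a strong tone creates of a weak one, are classical [13]. Jin et al. [14] use such expansions to study false alarms in one-bit radar, and propose a suppression method that they assess numerically. We know of no earlier finite-sample guarantee for recovering many unknown tones from undithered signs of time samples.

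We borrow several ideas. Our frequency model is that of smoothed analysis [15]. Recovering a threshold function from its first-order Fourier coefficients is the Chow parameters problem. Those coefficients are known to dominate the higher-order ones for monotone Boolean functions. See [16] for both topics. Appendix C uses the standard $U^2$ estimate of additive combinatorics and a lemma of Rudelson and Vershynin [17].

### C. Paper Organization and Notations

Section II states the model and Section III proves the lower bounds. Section IV gives the algorithm and its guarantee, and Section V concludes. The remaining proofs are in the appendices.

Let $\mathbb T=\mathbb R/\mathbb Z$, $e(s)=e^{j2\pi s}$, $L=\log n$ and $\operatorname{sign}(0)=1$. Distances between frequencies or phases are measured on $\mathbb T$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\mathbf e_k$ is a standard basis vector. The Fourier coefficients of a function $\Phi$ on $\mathbb T^K$ are $\widehat\Phi(h)$, $h\in\mathbb Z^K$. The constants $c,C>0$, and those implicit in $\lesssim$, are universal.

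## II. Problem Formulation

The signal is
$$x^\star(t)=\sum_{k=1}^K A_k\,e(f_kt+\phi_k),\qquad t=0,\dots,n-1,$$
with $A_1\ge\dots\ge A_K\ge0$. We write $c_k=A_ke(\phi_k)$, and let $V$ be the $n\times K$ matrix with entries $e(f_kt)$. The times $t_1,\dots,t_m$ are independent and uniform on $\{0,\dots,n-1\}$. We observe these times and
$$y_i=\mathcal Q\big(x^\star(t_i)+\sigma\epsilon_i\big),\qquad \mathcal Q(z)=\tfrac12\big(\operatorname{sign}\Re z+j\operatorname{sign}\Im z\big),$$
where the $\epsilon_i\sim\mathcal{CN}(0,1)$ are independent. Signs carry no scale, so we normalize the total power:
$$\sigma^2+\sum_kA_k^2=1 .$$

The amplitudes and phases are deterministic. We make two assumptions.

**(A1) No dominant tone.** $A_1^2\le1-\kappa$ for some $\kappa\in(0,1)$.

**(A2) Generic frequencies.** The $f_k$ are independent of each other and of the times and noise. Each has a density on $\mathbb T$ bounded by $n/N$.

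Uniform frequencies satisfy (A2) with $N=n$, the largest possible value. Arbitrary frequencies satisfy it after independent uniform perturbations of width $N/n$, which may be a vanishing fraction of the band. We work in the regime
$$K\le m,\qquad N\ge m^{C_0},\tag{1}$$
where $C_0$ is a large universal constant.

## III. Lower Bounds and Trade-offs

Let $\theta$ be uniform on $\mathbb T^K$ and independent of $\epsilon\sim\mathcal{CN}(0,1)$. Put $\xi_0=\epsilon$ and $\xi_k=e(\theta_k)$, and define
$$Z_b=\sum_{k=0}^Kb_k\xi_k,\qquad b\in\mathbb R^{K+1}.$$
The following estimate is proved in Appendix B.

**Lemma 1.** If $\|b\|=1$ and $\delta>0$, then $\mathbb P(|Z_b|\le\delta)\le2\delta$ and $\mathbb P(|\Re Z_b|\le\delta)\lesssim\delta\log(e+1/\delta)$.

In the next two subsections, let $2\le K\le m$ and $\sigma\le1/2$. Give all tones the amplitude $A=\sqrt{(1-\sigma^2)/K}$, so that (A1) holds with $\kappa=1/2$, and give them independent uniform phases. The frequencies and times are fixed, and $\hat c$ is any estimator of $(c_k)$.

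### A. The Noise-Limited Regime

Let $\sigma>0$. By the calculation in [1, Sec. III-A], one noisy sign of a real number $s$ carries Fisher information
$$\frac{4e^{-2s^2/\sigma^2}}{\pi\sigma^2\,(1-\operatorname{erf}^2(s/\sigma))}\lesssim\sigma^{-2}e^{-s^2/(2\sigma^2)} .$$
Let $p$ be the likelihood and $\alpha=2\pi\phi_k$. Summing over the $2m$ signs and averaging over the phases with Lemma 1 gives
$$I:=\mathbb E(\partial_\alpha\log p)^2\lesssim mA^2\sigma^{-1}\log(e+1/\sigma).$$

We now argue as in the van Trees inequality. Put $r_k^2=\mathbb E|\hat c_k-c_k|^2$ and $g=\Im(\hat c_ke^{-j\alpha})$, so that $|g|\le|\hat c_k-c_k|$. Cauchy–Schwarz and integration by parts on the circle yield
$$r_k\sqrt I\ge\mathbb E[g\,\partial_\alpha\log p]=\mathbb E\,\Re(\hat c_ke^{-j\alpha})\ge A-r_k .$$
Since $m\ge K$, it follows that $r_k^2\gtrsim\sigma/(m\log(e+1/\sigma))$.

### B. The Quantization-Limited Regime

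We adapt the counting argument of [2]. Consider a variety of real dimension $k'$ in $\mathbb R^k$, defined by polynomials of degree at most $d$. On it, $s$ polynomials of degree at most $d$ realize at most $\sum_{i\le k'}\binom si4^id(2d-1)^{k-1}$ sign patterns [18].

Condition on the noise. The data are then the signs of $2m$ affine functions on a product of $K$ circles in $\mathbb R^{2K}$. Hence $\hat c$ takes at most $(Cm/K)^K$ values. For each such value $w$, Markov's inequality gives
$$\mathbb P\Big(\sum_k|w_k-c_k|^2\le\delta^2\Big)\le e^K\prod_k\mathbb E\,e^{-K|w_k-c_k|^2/\delta^2}\le(C\delta)^K .$$
By a union bound, the error exceeds a small multiple of $K/m$ with probability at least $1/2$.

Any estimate of $x^\star$ yields an estimate of $(c_k)$ by least squares, so we have proved the following.

**Theorem 1.** In the above setting, suppose that $V^{\mathsf H}V\succeq (n/2)I$. Every estimator, even one that knows everything except the phases, satisfies
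$$\frac1n\,\mathbb E\|\hat x-x^\star\|^2\gtrsim\frac{K^2}{m^2}+\frac{\sigma K}{m\log(e+1/\sigma)},$$
where the second term is zero if $\sigma=0$.

The condition on $V$ holds with high probability under (A2) and (1), as shown in Appendix A. The two regimes meet near $\sigma=K/m$.

### C. Necessity of the Assumptions

Separation cannot replace genericity. For $0<\beta<1$, the three-tone signal $e(ft)(1+\beta\cos2\pi\nu t)$ has signs that depend on neither $\beta$ nor $\nu$.

A dominant tone rules out the rate $1/m$. Take $\sigma=0$, two tones with independent uniform frequencies and phases, and $\theta_k=f_kt+\phi_k$. Up to a common normalization, compare
$$x=e(\theta_1)+\beta e(\theta_2),\qquad x'=e(\theta_1)-\beta e(2\theta_1-\theta_2).$$
These signals have the same distribution. With $w=e(\theta_2-\theta_1)$, the ratio $x/x'=(1+\beta w)/(1-\beta\bar w)$ has argument $O(\beta^2)$. Since $\theta_1$ is uniform and independent of $w$, each sample distinguishes them with probability $O(\beta^2)$. On the other hand, $\|x-x'\|^2\ge n\beta^2$ with probability at least $1-4/n$, because the time average of $w^2$ has second moment $1/n$. Taking $\beta=c/\sqrt m$ shows that, for large $n$, every estimator has mean squared error $\gtrsim1/m$.

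## IV. Spur Sieving for Direct One-Bit Sampling

### A. Backgrounds on Hard-Limited Spectra

Put $a=(\sigma,A_1,\dots,A_K)$, $Z=Z_a$ and $X=\Re Z$. Define
$$F(\theta)=\mathbb E_\epsilon\,\mathcal Q(Z),\qquad G(\theta)=\mathbb E_\epsilon\operatorname{sign}X,\qquad \chi_k=\mathbb E[\operatorname{sign}(X)\,\Re\xi_k]\quad(0\le k\le K).$$
The mean output at time $t$ is $F(\theta(t))$, where $\theta_k(t)=f_kt+\phi_k$. Thus each $h\in\mathbb Z^K$ contributes a line of height $|\widehat F(h)|$ at frequency $\langle h,f\rangle$.

Since $2F(\theta)=G(\theta)+jG(\theta-\frac14\mathbf 1)$, we have
$$|\widehat F(h)|\le|\widehat G(h)|,\qquad \widehat F(\mathbf e_k)=\chi_k,\qquad \widehat F(0)=\widehat F(-\mathbf e_k)=0.\tag{2}$$
The lines $h=\mathbf e_k$ are the true tones, and the others are spurs.

The heights $\chi_k$ are nonlinear functions of the amplitudes. To invert them, we use the norm
$$M(b)=\mathbb E|\Re Z_b|=\frac2\pi\int_0^\infty\Big(1-e^{-b_0^2\omega^2/4}\prod_{k\ge1}J_0(b_k\omega)\Big)\frac{d\omega}{\omega^2},\tag{3}$$
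where $J_q$ is the Bessel function of the first kind. Note that $\langle\chi,a\rangle=M(a)$. The next three lemmas are proved in Appendix B.

**Lemma 2 (Heights).** We have $\|b\|/7\le M(b)\le\|b\|$ and $\|\chi\|\le1$. For $b\ne0$ and $b^\perp=b-\langle a,b\rangle a$,
$$M(b)-\langle\chi,b\rangle\gtrsim\|b^\perp\|^2/\|b\|.\tag{4}$$
Moreover, $a_k\lesssim\chi_k\lesssim a_k\log(e+1/a_k)$ for $0\le k\le K$. If $A_k\ge A_l$, then $\chi_k-\chi_l\gtrsim A_k-A_l$.

**Lemma 3 (Spurs are weaker than their parents).** Assume (A1). If $h_k\ne0$ and $h\ne\pm\mathbf e_k$, then $|\widehat G(h)|\le\chi_k-c\kappa A_k$.

Given positive integers $R_k$, called *ranks*, define the weight of an integer vector $h$ with $r$ nonzero entries by
$$w_R(h)=\frac1{r!}\prod_{k:\,h_k\ne0}5R_k|h_k| .$$
We write $w(h)$ when $R_k=k$.

**Lemma 4 (Significant spurs have small weight).** We have $\|h\|_1\le w(h)$, and at most $2W^2$ vectors satisfy $w(h)\le W$. If $R_k\le\#\{l:A_l\ge A_k/2\}$ on the support of $h$, then $|\widehat G(h)|\lesssim w_R(h)^{-1/58}$.

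### B. The Algorithm

The inputs are the data, $n$ and $\kappa$. Let $C_1,C_2$ be large universal constants, $W=m^{180}$ and $T=\lceil\log_2m\rceil$. Form $T+1$ disjoint batches of $m_0=\lfloor m/(T+1)\rfloor$ samples. Starting from the estimate $u=0$, run the following steps on each of the first $T$ batches.

**1) Surrogate spectrum.** Compute
$$P(\nu)=\frac1n\sum_{t=0}^{n-1}\mathcal Q(u(t))\,e(-\nu t)+\frac1{m_0}\sum_{i\in\text{batch}}\big(y_i-\mathcal Q(u(t_i))\big)e(-\nu t_i).$$
Let $\hat v$ be the fraction of the batch with $y_i\ne\mathcal Q(u(t_i))$, and set
$$\eta=C_1\Big(\sqrt{\hat vL/m_0}+L/m_0\Big),\qquad\lambda=C_2L\eta/\kappa .$$

**2) Peak extraction.** Find a maximizer $\nu$ of $|P|$. If $|P(\nu)|\ge\lambda$, record it, delete the open arc of radius $3m/n$ around it, and repeat on what remains of $\mathbb T$. This gives peaks $\nu_1,\nu_2,\dots$ with heights $q_1\ge q_2\ge\cdots$.

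**3) Sieve.** Examine the peaks in this order. When peak $i$ is examined, call an accepted peak $l$ *eligible* if $q_l>q_i+2\eta$. Its rank $R_l$ is the number of accepted peaks of height at least $q_l-2\eta$. Reject peak $i$ if some integer vector $h$, indexed by the eligible peaks, satisfies
$$w_R(h)\le W,\qquad\Big|\nu_i-\sum_lh_l\nu_l\Big|\le\frac{2W}n.\tag{5}$$
Otherwise accept it. Denote the accepted frequencies by $\hat f_k$, and write $P(\hat f_k)=p_k\,e(\hat\phi_k)$ with $p_k>0$.

**4) Synthesis.** For a guess $s\ge0$ of $\chi_0$, let $p$ be the vector with entries $p_0=s$ and the accepted heights $p_k$. Solve the convex program
$$\min_b\ M(b)\quad\text{subject to}\quad\langle p,b\rangle=1,\tag{6}$$
and put $\hat b=b/\|b\|$. If $p=0$, put $\hat b=0$. Define
$$u_s(t)=\sum_{k\ge1}\hat b_k\,e(\hat f_kt+\hat\phi_k),\qquad\sigma_s=|\hat b_0|+1/m .$$
Pass $u=u_0$ to the next round.

**Calibration.** Keep the peaks accepted in round $T$. For $s\in\{0,1/m,\dots,1\}$, let $z_s(t)$ be $\Re u_s(t)/\sigma_s$ clipped to $[-L,L]$. With $g\sim\mathcal N(0,1/2)$, compute
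$$\hat\mu_s=\frac1{m_0}\sum_{i\in\text{last batch}}\Big(\mathbb E_g|z_s(t_i)+g|-2\Re(y_i)\,z_s(t_i)\Big),\qquad\hat s=\min_s\hat\mu_s .$$
Here $\hat s$ is the minimum *value*, which estimates $\chi_0$. Output $\hat x=u_{\hat s}$ and the pairs $(\hat f_k,\hat\phi_k)$.

### C. Performance Guarantees

**Theorem 2.** Assume (A1), (A2) and (1), and put
$$\Delta=\frac{L^4}{\kappa}\sqrt{\frac\sigma m}+\frac{L^7}{\kappa^2}\frac{\sqrt K}{m}.$$
The algorithm runs in time polynomial in $n$. With probability at least $1-C/m$ over the frequencies, times and noise, the following hold.

(a) The reported pairs correspond one-to-one to a set $\mathcal S$ of true tones. For $k\in\mathcal S$, we have $A_k>0$, $|\hat f_k-f_k|\le1/n$ and
$$n|\hat f_k-f_k|+|\hat\phi_k-\phi_k|\lesssim\Delta/A_k .$$

(b) Every tone outside $\mathcal S$ has $A_k\lesssim\Delta$.

(c) The reconstruction satisfies
$$\frac{\|\hat x-x^\star\|}{\sqrt n}\lesssim\frac{L^8}{\kappa}\sqrt{\frac{\sigma K}m}+\frac{L^{11}}{\kappa^2}\frac Km .$$

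The proof is in Appendix A. For fixed $\kappa$, part (c) matches Theorem 1 up to logarithms. In particular, $K\operatorname{polylog}(n)$ signs suffice for any fixed accuracy. The bound in [1] saturates at order $\sqrt{K\log n/m}$ as the noise vanishes, whereas (c) keeps improving until $\sigma$ is about $K/m$. By (a) and (b), the spur-free dynamic range of a noiseless one-bit receiver can grow almost linearly with $m$, although the spurs themselves do not shrink.

**Remark.** Only signs are used, so the theorem applies to any unknown quantizer or gain control that preserves the signs of the two components. Running the algorithm with $\kappa=1/L$ covers every fixed $\kappa$ for large $n$, at the cost of two more logarithms.

## V. Concluding Remarks

For generic frequencies and no dominant tone, an undithered comparator attains the optimal error rate of one-bit compressed sensing, up to logarithms. Its distortion has enough arithmetic structure to be identified and removed in polynomial time.

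Our proof requires $m$ to be at most a small power of $N$. We do not know whether the same rate holds for $m$ close to $n$. We also do not claim that the dependence on $\kappa$ or the logarithmic factors are sharp. Finally, the guarantee concerns each fixed choice of amplitudes and phases, and is not uniform over them.

## Appendix A: Proof of Theorem 2

We may assume that $m$ exceeds a large constant. By (1), $m_0\ge m/L$. Define
$$\mathcal H=\{h\in\mathbb Z^K:w(h)\le W\},\qquad f_h=\langle h,f\rangle,\qquad\gamma_h=\widehat F(h)\,e(\langle h,\phi\rangle),$$
$$D(\nu)=\frac1n\sum_{t=0}^{n-1}e(\nu t),\qquad S(\nu)=\sum_{h\in\mathcal H}\gamma_hD(f_h-\nu).$$
The set $\mathcal H$ contains every $\mathbf e_k$. Let $z=x^\star(t)+\sigma\epsilon$ be a fresh sample, and let $\mathbb P'$ and $\mathbb E'$ refer to $(t,\epsilon)$ only. The following lemma is proved in Appendix C.

**Lemma 5.** With probability at least $1-C/m$, the frequencies have these properties.

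- **(E1)** $|f_h-f_{h'}|\ge W^4/n$ for distinct $h,h'\in\mathcal H$.
- **(E2)** $\sup_\nu|\mathbb E'[\mathcal Q(z)e(-\nu t)]-S(\nu)|\le1/m$.
- **(E3)** $\mathbb P'(\min\{|\Re z|,|\Im z|\}\le\delta)\lesssim L\delta$ for all $\delta\ge1/m$.
- **(E4)** $\tilde\chi_0:=\mathbb E'[\operatorname{sign}(\Re z)\Re\epsilon]$ is nonnegative and within $1/m$ of $\chi_0$.
- **(E5)** Every submatrix $V_\Omega$ formed by $\lceil n/m\rceil$ rows of $V$ has $\|V_\Omega\|^2\lesssim L^4\lceil n/m\rceil$.

Fix such frequencies. Since $|D(\nu)|\le1/(2n|\nu|)$, (E1) and Gershgorin's theorem place the eigenvalues of $V^{\mathsf H}V/n$ in $[1/2,2]$.

**Step 1: The surrogate.** Condition on the earlier batches, and put $v=\mathbb P'(\mathcal Q(z)\ne\mathcal Q(u(t)))$. The mean of $P(\nu)$ is $\mathbb E'[\mathcal Q(z)e(-\nu t)]$. The random summands in $P$ are bounded by $\sqrt2$ and have variance at most $2v$.

The supremum of a trigonometric polynomial of degree below $n$ is at most twice its maximum over $8n$ equally spaced points. Bernstein's tail inequality and a union bound therefore give, with probability at least $1-1/n$,
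$$\sup_\nu|P-\mathbb EP|\lesssim\sqrt{\frac{vL}{m_0}}+\frac L{m_0},\qquad\frac v2-\frac{CL}{m_0}\le\hat v\le2v+\frac{CL}{m_0}.$$
We assume this in every round. By (E2) and the choice of $C_1$,
$$\sup_\nu|P-S|\le\frac\eta2,\qquad\frac Lm\le\eta\lesssim L\sqrt{\frac vm}+\frac{L^2}m.\tag{7}$$

**Step 2: The peaks.** Let $I_h$ be the closed arc of radius $m/n$ around $f_h$. By (E1), at any frequency, all terms of $S$ other than the nearest one total at most $|\mathcal H|/W^4\le\eta/2$. Hence $|P|\le\eta+1/(2m)<\lambda$ outside the arcs $I_h$, and
$$|P(\nu)-\gamma_hD(f_h-\nu)|\le\eta\quad\text{on }I_h.$$
In particular,
$$\Big|\max_{I_h}|P|-|\gamma_h|\Big|\le\eta.\tag{8}$$
A deleted arc centered in $I_h$ covers $I_h$ and meets no other $I_{h'}$. The algorithm thus records exactly one maximizer from each $I_h$ on which the maximum is at least $\lambda$. We call it a peak of *type* $h$.

Let $\nu=f_h+\tau$ be such a peak, so that $|\gamma_h|\ge\lambda-\eta\ge20\eta$. With $d(s)=\sin(\pi ns)/(n\sin\pi s)$, write
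$$e\big(\tfrac{n-1}2s\big)P(f_h+s)=\gamma_hd(s)+r(s),\qquad|s|\le m/n .$$
Here $|r|\le\eta$. Also $|r'|\lesssim n\eta$, by Bernstein's derivative inequality for $P-S$ and the bound $|D'(s)|\lesssim1/|s|$ for the distant terms.

By (8), $|d(\tau)|\ge0.9$, so $|\tau|\le0.6/n$. In this range $|d'(\tau)|\gtrsim n^2|\tau|$, as one sees by differentiating $d(s)=\frac1n\sum_t\cos(2\pi(t-\frac{n-1}2)s)$. The derivative of $|\gamma_hd+r|^2$ vanishes at $\tau$, which gives $|\gamma_h|^2|d(\tau)d'(\tau)|\lesssim n\eta|\gamma_h|$. Therefore
$$|\nu-f_h|\le\frac1n,\qquad|\gamma_h|\,n|\nu-f_h|+|P(\nu)-\gamma_h|\lesssim\eta.\tag{9}$$

**Step 3: The sieve.** We show by induction that a peak is accepted exactly when its type is some $\mathbf e_k$.

Suppose $\chi_k\ge\lambda-\eta$, which is at least $1/m$. Lemma 2 gives first $A_k\gtrsim m^{-2}$ and then
$$A_k\ge c\lambda/L=cC_2\eta/\kappa,\tag{10}$$
where $c$ does not depend on $C_2$.

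Assume that the peaks before $i$ were classified correctly, and label the accepted ones by their tones. Let tone $k$ be eligible. If $l\le k$, then $\chi_l\ge\chi_k$, so (8) gives
$$\max_{I_{\mathbf e_l}}|P|\ge p_k-2\eta>q_i .$$
Thus tone $l$ has already been accepted and is counted in $R_k$. Conversely, every tone $l$ counted in $R_k$ has $\chi_l\ge\chi_k-4\eta$. Lemma 2 and (10) then give $A_l\ge A_k-C\eta\ge A_k/2$. Hence
$$k\le R_k\le\#\{l:A_l\ge A_k/2\}.\tag{11}$$

Suppose peak $i$ has type $\mathbf e_k$ and some $h$ satisfies (5). By (11), $w(h)\le w_R(h)\le W$, so $h\in\mathcal H$. Also $h\ne\mathbf e_k$, since tone $k$ is not eligible. But (9) gives $|f_k-f_h|\le(1+2W+\|h\|_1)/n\le4W/n$, contradicting (E1). So the peak is accepted.

Suppose instead that peak $i$ has any other type $h$. By (2), $h$ is neither $0$ nor any $-\mathbf e_k$. For each $k$ in its support, Lemma 3 gives $\chi_k\ge|\gamma_h|\ge\lambda-\eta$, so (10) applies. Using Lemma 3 again, with $C_2$ large,
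$$\chi_k\ge|\gamma_h|+c\kappa A_k>|\gamma_h|+4\eta\ge q_i+3\eta .$$
By (8), tone $k$ has been accepted and is eligible. Since $|\widehat G(h)|\ge1/m$, Lemma 4 and (11) give $w_R(h)\le W$. By (9), $|\nu_i-\sum_kh_k\hat f_k|\le(1+\|h\|_1)/n\le2W/n$. So the peak is rejected, which completes the induction.

Let $\mathcal S$ be the set of accepted tones. Since $\gamma_{\mathbf e_k}=\chi_ke(\phi_k)$, (8), (9) and Lemma 2 give
$$A_k\big(n|\hat f_k-f_k|+|\hat\phi_k-\phi_k|\big)\lesssim\eta\quad(k\in\mathcal S),\qquad A_k\lesssim\chi_k\le2\lambda\quad(k\notin\mathcal S).\tag{12}$$

**Step 4: Synthesis.** Extend $p$ and $b$ by zeros to $\mathbb R^{K+1}$. By Jensen's inequality, setting a coordinate to zero cannot increase $M$. Hence $b$ also solves (6) over all of $\mathbb R^{K+1}$. Put
$$\delta_s=\sqrt K\lambda+|s-\chi_0| .$$
Then $\|p-\chi\|\le2\delta_s$. We claim that $\|\hat b-a\|\lesssim\delta_s$.

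We may assume $\|p-\chi\|\le1/14$. Then $\|p\|\le2$ and $\langle p,a\rangle\in[1/14,2]$. The vector $a'=a/\langle p,a\rangle$ is feasible, so $M(b)\le M(a')$ and $\|b\|\lesssim1$. Since $\langle p,b-a'\rangle=0$, we also have $\|b-a'\|\lesssim\|b^\perp\|$. By (4),
$$\|b^\perp\|^2\lesssim M(a')-\langle\chi,b\rangle=\langle\chi-p,a'-b\rangle\lesssim\delta_s\|b^\perp\| .$$
Thus $\|b-a'\|\lesssim\delta_s$, and normalizing proves the claim.

Put $\tau_k=\hat f_k-f_k$ for $k\in\mathcal S$. Expanding $e(\tau_kt)$ in a power series gives
$$u_s(t)-x^\star(t)=\sum_{q\ge0}(t/n)^q\,(Vb^{(q)})_t ,$$
where
$$b^{(0)}_k=\hat b_ke(\hat\phi_k)-c_k,\qquad b_k^{(q)}=\hat b_ke(\hat\phi_k)\frac{(j2\pi n\tau_k)^q}{q!}\quad(q\ge1).$$
Terms containing $\hat b_k$ vanish for $k\notin\mathcal S$. By the claim, (12) and $n|\tau_k|\le1$, we have $\sum_q\|b^{(q)}\|\lesssim\delta_s$. Since $\|V\|^2\le2n$,
$$\|u_s-x^\star\|/\sqrt n\lesssim\delta_s,\qquad|\sigma_s-\sigma|\lesssim\delta_s.\tag{13}$$
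Applying (E5) to the $\lceil n/m\rceil$ times with the largest error also gives
$$|u_s(t)-x^\star(t)|\lesssim L^2\delta_s\quad\text{for all but at most }n/m\text{ values of }t.\tag{14}$$

**Step 5: Contraction.** Lemma 2 gives $\chi_0\lesssim L\sigma+L/m$, so $\delta_0\lesssim\sqrt K\lambda+L\sigma$. If $\mathcal Q(z)\ne\mathcal Q(u_0(t))$, then
$$\min\{|\Re z|,|\Im z|\}\le|u_0(t)-x^\star(t)|+\sigma|\epsilon| .$$
Use (14), (E3) and $\mathbb P(|\epsilon|>L)\le1/m$. The mismatch probability $v^+$ of the next round satisfies $v^+\lesssim L^4(\sigma+\sqrt K\eta/\kappa)$. By (7) and the inequality of arithmetic and geometric means,
$$v^+\le\frac v2+C\Big(L^4\sigma+\frac{L^{10}K}{\kappa^2m}\Big).$$
Since $v\le1$ initially and $2^{-T}\le1/m$, in round $T$ we have $v\lesssim L^4\sigma+L^{10}K/(\kappa^2m)$. Then (7) gives $\lambda\lesssim\Delta$. Parts (a) and (b) follow from (9), (10) and (12).

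**Step 6: Calibration.** Put $g=\Re\epsilon$ and $y'=\operatorname{sign}\Re z$. Given the first $T$ batches, the mean of $\hat\mu_s$ is
$$\mu_s=\tilde\chi_0+\mathbb E'\big[\,|z_s(t)+g|-y'(z_s(t)+g)\,\big]\ge\tilde\chi_0 .$$

Let $s^*$ be a grid point nearest to $\chi_0\in[0,1]$, so that $\delta_{s^*}\lesssim\sqrt K\Delta$. Consider the integrand at $s^*$ when $|g|<L$. It is at most $4L$, and it vanishes unless $y'\ne\operatorname{sign}(\Re u_{s^*}(t)+\sigma_{s^*}g)$. That event forces
$$|\Re z|\le|u_{s^*}(t)-x^\star(t)|+L|\sigma_{s^*}-\sigma| ,$$
so it has probability $\lesssim L^3\sqrt K\Delta$ by (13), (14) and (E3). The range $|g|\ge L$ contributes at most $1/m$. Hence $\mu_{s^*}-\tilde\chi_0\lesssim L^4\sqrt K\Delta$.

The summands of $\hat\mu_s$ lie in $[0,2L+1]$. Put $\beta=L^2/m_0$. By Bernstein's inequality, with probability at least $1-1/n$, all grid points satisfy
$$|\hat\mu_s-\mu_s|\le C\big(\sqrt{\mu_s\beta}+\beta\big)\le(\mu_s-\tilde\chi_0)+C'\big(\sqrt{\tilde\chi_0\beta}+\beta\big).$$
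The last term is $O(\Delta)$, since $\tilde\chi_0\lesssim L\sigma+L/m$. Thus every $\hat\mu_s$ is at least $\tilde\chi_0-C\Delta$, while $\hat\mu_{s^*}\le\tilde\chi_0+CL^4\sqrt K\Delta$. By (E4), $|\hat s-\chi_0|\lesssim L^4\sqrt K\Delta$. Part (c) now follows from (13).

**Running time.** There are at most $n$ peaks, each found by maximizing the modulus of a trigonometric polynomial over a union of arcs. The $l$th highest eligible peak has rank at least $l$, so Lemma 4 leaves at most $2W^2$ vectors in (5). Appending a later peak to the support multiplies the weight by at least $5$, so depth-first search lists these vectors efficiently. Program (6) is convex, its solution has norm at most $7/\|p\|$, and its objective is the one-dimensional integral (3).

We have described exact optimizers, but inverse-polynomial accuracy suffices. Step 2 tolerates an error $\eta/n$ in the location of a maximizer, and Step 4 tolerates an error $m^{-2}$ in the objective. Both change only constants. ∎

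## Appendix B: Proofs of Lemmas 1–4

We use two Bessel estimates. For $z>0$ and integers $q\ne0$,
$$|J_0(z)|\le(1+z^2)^{-1/4},\qquad|J_q(z)|\le\min\{z/2,\ 0.68|q|^{-1/3},\ 0.79z^{-1/3}\}.\tag{15}$$
The first follows from the classical bounds $0<J_0(z)\le e^{-z^2/4}$ for $z\le1$ and $|J_0(z)|\le\sqrt{2/(\pi z)}$. In the second, the bound $z/2$ is classical and the other two are due to Landau [19]. Treating $z\le1$ and $z>1$ separately, (15) implies
$$|J_q(z)|\le(1+z^2)^{-1/8}\quad\text{for all }q\in\mathbb Z.\tag{16}$$
We also use that multiplying all the $\xi_k$ by a common phase preserves their joint law.

### Proof of Lemma 1

For the first bound we may assume $\delta<1/2$. Suppose $|b_k|>1/2$ for some $k\ge1$, and condition on the other terms. A disc of radius $\delta$ contains at most a fraction $\pi^{-1}\arcsin(\delta/|b_k|)\le\delta$ of a circle of radius $|b_k|$, which proves the bound.

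Otherwise, $1+b_k^2\omega^2\ge(1+\omega^2/4)^{4b_k^2}$ for all $k\ge1$. By (15), the characteristic function of $\Re Z_b$ is then bounded by $(1+\omega^2/4)^{-1}$. So $\Re Z_b$ has density at most $1$, and the first bound follows again.

By rotation invariance,
$$\mathbb P(|\Re Z_b|\le\delta)\le\mathbb E\min\{1,\delta/|Z_b|\}\le\int_0^1\min\{1,2\delta/s\}\,ds,$$
which gives the second bound. ∎

### Proof of Lemma 2

Rotation invariance gives $M(b)=\frac2\pi\mathbb E|Z_b|\le\|b\|$. Lemma 1 gives $\mathbb E|Z_b|\ge\|b\|/4$, so $M(b)\ge\|b\|/7$. Since $\langle\chi,b\rangle\le M(b)$, we have $\|\chi\|\le1$.

Let $\vartheta$ be the angle between $Z_a$ and $Z_b$, and put $Y=\Im(Z_b\bar Z_a)=\Im(Z_{b^\perp}\bar Z_a)$. Averaging over a common phase gives
$$B(b):=M(b)-\langle\chi,b\rangle=\frac2\pi\mathbb E\big[|Z_b|(1-\cos\vartheta)\big]\ge\frac1\pi\mathbb E\frac{Y^2}{|Z_a|^2|Z_b|}.$$
Now $Y=\sum_{k<l}(b_ka_l-b_la_k)\Im(\xi_k\bar\xi_l)$ is a sum of orthogonal terms, so $\mathbb EY^2=\|b^\perp\|^2/2$. Cauchy–Schwarz and sub-Gaussian moment bounds give $\mathbb EY^4\lesssim\|b^\perp\|^4$. Hölder's inequality then gives $\mathbb E|Y|\gtrsim\|b^\perp\|$. Finally,
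$$(\mathbb E|Y|)^2\le\pi B(b)\,\mathbb E\big[|Z_a|^2|Z_b|\big]\lesssim B(b)\|b\| ,$$
which proves (4).

For unit $b$, it follows that $B(b)\gtrsim\|b-a\|^2$. Indeed, if $\|b+a\|\ge1/7$, use $\|b^\perp\|=\|b-a\|\|b+a\|/2$. Otherwise $B(b)=M(b)+M(a)-\langle\chi,b+a\rangle\ge1/7$.

Obtain $b$ from $a$ by negating $a_k$, or by swapping $A_k$ and $A_l$. Then $M(b)=M(a)$, so $B(b)=\langle\chi,a-b\rangle$. This gives
$$a_k\chi_k\gtrsim a_k^2,\qquad(A_k-A_l)(\chi_k-\chi_l)\gtrsim(A_k-A_l)^2 .$$
The cases $a_k=0$ and $A_k=A_l$ follow from symmetry.

For the upper bound on $\chi_k$ we may assume $a_k\le1/2$. The variable $X'=X-a_k\Re\xi_k$ is independent of $\xi_k$, so
$$\chi_k=\mathbb E[(\operatorname{sign}X-\operatorname{sign}X')\Re\xi_k]\le2\,\mathbb E\big[|\xi_k|\,\mathbf 1\{|X'|\le a_k|\xi_k|\}\big].$$
Condition on $\xi_k$ and apply Lemma 1 to $X'$, whose coefficient vector has norm at least $1/2$. ∎

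### Proof of Lemma 3

Both sides are continuous in $a$, so we may assume $\sigma>0$. Put $\alpha_l=2\pi\theta_l$ and $X_0=\sum_lA_l\cos\alpha_l$, and let $\varphi$ be the density of $\sigma\Re\epsilon$. Since $G$ is even in each variable, integration by parts in $\alpha_k$ gives
$$\widehat G(h)=2A_k\,\mathbb E[\varphi(X_0)\Psi_h(\alpha)],\qquad\Psi_h(\alpha)=\sin\alpha_k\,\frac{\sin(h_k\alpha_k)}{h_k}\prod_{l\ne k}\cos(h_l\alpha_l).$$
The same formula with $\sin^2\alpha_k$ in place of $\Psi_h$ gives $\chi_k$. Let $\Psi=\sin^2\alpha_k-|\Psi_h|\ge0$. It suffices to show that $\mathbb E[\varphi(X_0)\Psi]\gtrsim\kappa$.

Write $\alpha_l=\psi_l+\arg Z$. The angle $\arg Z$ is uniform and independent of $(|Z|,\psi)$, and $X=|Z|\cos\arg Z$. Keeping only the zero crossing at $\arg Z=\pi/2$, Fatou's lemma gives
$$\mathbb E[\varphi(X_0)\Psi]=\lim_{\delta\to0}\frac{\mathbb E[\mathbf 1\{|X|\le\delta\}\Psi(\alpha)]}{2\delta}\ge\mathbb E\frac{\Psi(\psi+\frac\pi2\mathbf 1)}{2\pi|Z|}.\tag{17}$$

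We next show that no $\psi_l$ is concentrated. Given $\rho=|Z-A_l\xi_l|$, the angle $\psi_l$ is distributed as $\arg(A_l+\rho e^{j\omega})$ with $\omega$ uniform. Differentiating the relation $A_l\sin\psi=\rho\sin(\omega-\psi)$ gives
$$\frac{d\omega}{d\psi}=1\pm\frac{A_l\cos\psi}{\sqrt{\rho^2-A_l^2\sin^2\psi}} .$$
If $\rho>A_l$, there is one branch, and $\psi_l$ has density at most $1/\pi$. If $\rho<A_l$, adding the two branches shows that $(A_l/\rho)\sin\psi_l$ has the arcsine law on $[-1,1]$. In both cases, for every Borel set $E$ of angles,
$$\mathbb P(|\cos\psi_l|\le s\mid\rho)\lesssim s,\qquad\mathbb P(\psi_l\in E\mid\rho)\lesssim\sqrt{|E|\max\{1,A_l/\rho\}} .$$
By (A1) and Lemma 1, $\rho\ge\sqrt\kappa/40$ with probability at least $19/20$.

Now evaluate at $\alpha=\psi+\frac\pi2\mathbf 1$. For a small $c$, the event $|\sin\alpha_k|\ge c$ has probability at least $9/10$. For each $l$ with $h_l\ne0$, so does the event $|\sin(h_l\alpha_l)|\ge c\sqrt\kappa$, because the excluded set of angles has measure $O(c\sqrt\kappa)$.

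If $h_l\ne0$ for some $l\ne k$, then $\Psi\ge\frac12\sin^2\alpha_k\sin^2(h_l\alpha_l)$. Otherwise $q=|h_k|\ge2$, and the inequality
$$|\sin q\alpha|\le\lfloor q/2\rfloor|\sin2\alpha|+(q\bmod2)|\sin\alpha|$$
gives $\Psi\ge\frac13\sin^4\alpha_k$. Also $\mathbb P(|Z|>4)\le1/16$. In either case the integrand on the right of (17) is $\gtrsim\kappa$ with probability at least $1/2$. ∎

### Proof of Lemma 4

A product of $r$ distinct positive integers is at least $r!$. Hence $w(h)\ge\prod_{h_k\ne0}5|h_k|\ge\|h\|_1$. Euler's identity $\sum_{k_1<\dots<k_r}\prod_ik_i^{-2}=\pi^{2r}/(2r+1)!$ gives
$$\sum_hw(h)^{-2}\le\sum_{r\ge0}\frac{(r!)^2}{(2r+1)!}\Big(\frac{\pi^4}{75}\Big)^r\le\sum_{r\ge0}\Big(\frac{\pi^4}{300}\Big)^r\le2 .$$
This proves the counting bound.

Let $h$ have $r\ge1$ nonzero entries. The formula $\operatorname{sign}s=\frac2\pi\int_0^\infty\sin(s\omega)\,d\omega/\omega$ has uniformly bounded partial integrals. Combined with the Jacobi–Anger expansion, it gives
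$$|\widehat G(h)|\le\int_0^\infty\Pi(\omega)\frac{d\omega}\omega,\qquad\Pi(\omega)=e^{-\sigma^2\omega^2/4}\prod_{k=1}^K|J_{h_k}(A_k\omega)| .$$
By (15), (16) and $1+A_k^2\omega^2\ge(1+\omega^2)^{A_k^2}$, we have $\Pi\le\min\{\omega/2,(1+\omega^2)^{-1/8}\}$. Thus $\int_0^\infty\Pi^{1/2}\,d\omega/\omega\lesssim1$, and it remains to show that $\Pi^{29}\le1/w_R(h)$.

Let $U=\sum_l\min\{A_l^2\omega^2,1\}$, which we may assume positive. For $k$ in the support of $h$, the hypothesis on $R_k$ gives $|J_{h_k}(A_k\omega)|^2\le\min\{A_k^2\omega^2,1\}\le4U/R_k$. Together with (16) and (15), this yields four bounds, with products over the support:
$$\Pi^2\le\frac{(4U)^r}{\prod R_k},\qquad\Pi^{16}\le e^{-U}\le\frac{r!}{U^r},\qquad\Pi^3\le\frac1{\prod|h_k|},\qquad\Pi^8\le0.68^{8r}\le20^{-r}.$$
Their product is the required inequality. ∎

## Appendix C: Proof of Lemma 5

The orbit $\theta(t)$ may be far too short to fill $\mathbb T^K$. The next lemma shows that it still reproduces the spectrum of any one Lipschitz function. Write $\widetilde\Phi(\nu)=\frac1n\sum_t\Phi(\theta(t))e(-\nu t)$.

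**Lemma 6.** Let $\Phi:\mathbb T^K\to\mathbb C$ be bounded by $\Lambda$ and $\Lambda$-Lipschitz in each variable. Under (A2),
$$\mathbb E|\widetilde\Phi(0)-\widehat\Phi(0)|^2\lesssim K\Lambda^2N^{-1/14},\qquad\mathbb E\sup_\nu|\widetilde\Phi(\nu)|^4\lesssim\sum_h|\widehat\Phi(h)|^4+K\Lambda^4N^{-1/14}.$$

*Proof.* For a triple of times $\mathbf t=(t_1,t_2,t_3)$, let $\mu_{k,\mathbf t}$ be the law of $(\theta_k(t_1),\theta_k(t_2),\theta_k(t_3))$. If $\pi_k$ is the density of $f_k$, then $|\widehat\mu_{k,\mathbf t}(q)|=|\widehat\pi_k(\langle q,\mathbf t\rangle)|$ for $q\in\mathbb Z^3$. For $q\ne0$ and uniform $\mathbf t$, the integer $\langle q,\mathbf t\rangle$ takes each value with probability at most $1/n$. Parseval's identity gives
$$\mathbb E_{\mathbf t}|\widehat\mu_{k,\mathbf t}(q)|^2\le\frac1n\int\pi_k^2\le\frac1N .$$

Consider a function on $\mathbb T^3$ that is bounded by $1$ and $1$-Lipschitz in each variable. It is uniformly within $C\ell^{-1/2}$ of its Fejér mean of order $\ell$. Its integrals against $\mu_{k,\mathbf t}$ and against the uniform measure therefore differ by at most
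$$d_k(\mathbf t)=C\ell^{-1/2}+\sum_{0<\|q\|_\infty\le\ell}|\widehat\mu_{k,\mathbf t}(q)| .$$
Taking $\ell=\lceil N^{1/7}\rceil$ gives $\mathbb E_{\mathbf t}d_k\lesssim N^{-1/14}$.

The frequencies are independent, so we can replace the $K$ measures by uniform ones, one at a time. If $\Psi$ on $(\mathbb T^K)^3$ has bound and coordinatewise Lipschitz constant $\Lambda'$, this gives
$$\mathbb E_{\mathbf t}\Big|\mathbb E_f\Psi(\theta(t_1),\theta(t_2),\theta(t_3))-\int\Psi\Big|\lesssim K\Lambda'N^{-1/14}.\tag{18}$$
For the first claim, apply (18) to $\Psi=\Phi_0(\theta^1)\overline{\Phi_0(\theta^2)}$, where $\Phi_0=\Phi-\widehat\Phi(0)$.

For the second, take $\Psi=\Phi(\theta^1)\Phi(\theta^2)\overline{\Phi(\theta^3)\Phi(\theta^1+\theta^2-\theta^3)}$, whose integral is $\sum_h|\widehat\Phi(h)|^4$. The polynomial $\widetilde\Phi^2$ has fewer than $2n$ terms, so
$$\sup_\nu|\widetilde\Phi|^4\le2n\int_{\mathbb T}|\widetilde\Phi|^4=2\,\mathbb E_{\mathbf t}\big[\mathbf 1\{0\le t_1+t_2-t_3<n\}\,\Psi(\theta(t_1),\theta(t_2),\theta(t_3))\big].$$
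Take expectations and apply (18). ∎

In each application below, $K$ and $\Lambda$ are at most fixed powers of $m$. Taking $C_0$ large therefore makes the terms containing $N^{-1/14}$ at most $m^{-10}$.

**(E1).** For $h\ne h'$, condition on all frequencies except one with $h_k\ne h'_k$. The excluded values of $f_k$ have Lebesgue measure at most $2W^4/n$, and hence probability at most $2W^4/N$. By Lemma 4, the total failure probability is at most $8W^8/N\le1/m$.

**(E3).** Let $\zeta=m^{-4}$ and $\tau(s)=\min\{1,(2-|s|)_+\}$, and define
$$\Phi_\delta(\theta)=\mathbb E_\epsilon[\tau(\Re Z/\delta)+\tau(\Im Z/\delta)] .$$
This function is $O(1/\delta)$-Lipschitz. By Lemma 1, its integral is $O(\delta\log(e+1/\delta))$. Apply Lemma 6 and Chebyshev's inequality to the $O(\log m)$ values $\delta=2^i\zeta\le2$, $i\ge0$. With probability at least $1-1/m$, all their time averages are within $\zeta$ of their integrals. This proves (E3). On this event, both the integral and the time average of $\Phi_\zeta$ are at most $m^{-3}$.

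**(E4).** Let $\Gamma(\theta)=\mathbb E_\epsilon[\operatorname{sign}(X)\Re\epsilon]$. It is nonnegative, its integral is $\chi_0$, and its time average is $\tilde\chi_0$. Define $\Gamma_\zeta$ by replacing $\operatorname{sign}s$ with $s/\zeta$ clipped to $[-1,1]$. Then $\Gamma_\zeta$ is $O(m^4)$-Lipschitz, and $|\Gamma-\Gamma_\zeta|\le\Phi_\zeta^{1/2}$ by Cauchy–Schwarz. Applying Lemma 6 to $\Gamma_\zeta$ gives $|\tilde\chi_0-\chi_0|\le2m^{-3/2}+\zeta\le1/m$, except with probability $1/m$.

**(E2).** Define $F_\zeta$ from $F$ by the same replacement. Since $|F-F_\zeta|\le\Phi_\zeta$,
$$\sup_\nu|\widetilde F-\widetilde F_\zeta|\le m^{-3},\qquad\sup_h|\widehat F(h)-\widehat F_\zeta(h)|\le m^{-3}.$$
Let
$$\Phi(\theta)=F_\zeta(\theta)-\sum_{h\in\mathcal H}\widehat F(h)e(\langle h,\theta\rangle).$$
By Lemma 4, its bound and Lipschitz constant are $O(W^3)$, and $|\widehat F(h)|\lesssim W^{-1/58}\le m^{-3}$ outside $\mathcal H$. Hence $\sup_h|\widehat\Phi(h)|\lesssim m^{-3}$. Parseval's identity gives $\sum_h|\widehat\Phi(h)|^2\le4$, so $\sum_h|\widehat\Phi(h)|^4\lesssim m^{-6}$.

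By Lemma 6 and Markov's inequality, $\sup_\nu|\widetilde\Phi|\le1/(2m)$ except with probability $O(m^{-2})$. Since $\widetilde\Phi=\widetilde F_\zeta-S$ and $\widetilde F(\nu)=\mathbb E'[\mathcal Q(z)e(-\nu t)]$, this proves (E2).

**(E5).** Let $s=\lceil n/m\rceil$, let $v_k$ be the columns of $V$, and put $Y=\max_{|\Omega|\le s}\|V_\Omega\|^2$. We use the chaining lemma of Rudelson and Vershynin [17]. For at most $n$ fixed vectors $v_k\in\mathbb C^n$ with entries bounded by $1$, and independent random signs $\varepsilon_k$, it gives
$$\mathbb E_\varepsilon\max_{|\Omega|\le s}\Big\|\sum_k\varepsilon_kv_{k,\Omega}v_{k,\Omega}^{\mathsf H}\Big\|\lesssim\sqrt s\,L^2\max_{|\Omega|\le s}\Big\|\sum_kv_{k,\Omega}v_{k,\Omega}^{\mathsf H}\Big\|^{1/2}.$$
By (A2) and Parseval's identity, $\|\mathbb Ev_kv_k^{\mathsf H}\|\le n/N$. Symmetrization therefore yields
$$\mathbb EY\le Kn/N+C\sqrt s\,L^2\sqrt{\mathbb EY}.$$
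Since $Kn/N\le s$, we obtain $\mathbb EY\lesssim sL^4$.

Finally, $Y'=Y/s$ is the supremum of $\sum_k|\langle v_k,w\rangle|^2/s$ over $s$-sparse unit vectors $w$. The summands are independent and lie in $[0,1]$, so $Y'$ is self-bounding. By [20, Thm. 6.12],
$$\mathbb P(Y'\ge\mathbb EY'+r)\le\exp\Big(-\frac{r^2}{2\mathbb EY'+2r/3}\Big).$$
Taking $r=CL^4$ proves (E5) with probability at least $1-1/m$. A union bound over the five properties completes the proof. ∎
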